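\documentclass[a4paper,english]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{General Linear Sketches for Subspace Problems\\ Reduce to Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a norm $X$ on $\R^n$. In the subspace sketch problem, an $n\times d$ matrix $A$ is compressed obliviously so that $\|Ax\|_X$ can be estimated within a factor $\alpha$ for all $x$ at once. The usual solution stores a product $SA$. For the Euclidean norm and $\alpha=1+\eps$, Li and Woodruff (RANDOM, 2016) showed that arbitrary linear measurements of the entries of $A$ do no better. We prove this for every norm and every $\alpha$, at the price of a factor of two in the number of columns: for $3\le d\le n$, any $k$ linear measurements that solve the problem for $2d$ columns can be replaced by a matrix $S$ with $O(k/d)$ rows that solves it for $d$ columns. The proof is a simulation, so it applies even when the complexity of the problem is unknown. With extra rows and an arbitrarily small loss in accuracy, it also covers regression and continuous functions of the column space.

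The result extends to turnstile streams of polynomial length with free random bits, when $X$ is within a factor $n$ of the Euclidean norm. An $s$-bit algorithm for $2d$ columns gives a matrix $S$ with $O(s/(d\log n))$ rows for $d$ columns, and $r$ rows give an algorithm with $O(rd\log n)$ bits. Each direction loses a factor $1+1/n$ in accuracy. As an application, for fixed $1\le p<\infty$, $\eps\le1$ and $6\le d\le n$, a $(1+\eps)$-approximation in $\ell_p$ takes $\min\{nd,\ d^2\eps^{-2}n^{\max\{0,1-2/p\}}\}$ general linear measurements. This is tight up to constants for $p\le2$ and up to logarithmic factors for $p>2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard first step in randomized linear algebra is to replace a tall matrix $A\in\R^{n\times d}$ by $SA$, where $S$ is a random matrix with $r\ll n$ rows \cite{Sar06,Woo14}. We call this a \emph{left sketch}; in \cite{LW16} it is called bilinear. A \emph{general linear sketch} stores $L(A)$ for a random linear map $L:\R^{n\times d}\to\R^k$, which may combine entries from different columns in any way. A left sketch is a general linear sketch with $k=rd$. For some problems the extra freedom helps a great deal. For instance, $O(1)$ general measurements estimate the Frobenius norm, whereas even one row of a left sketch costs $d$ numbers.

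We ask whether it helps for the problems that left sketches were designed to solve. The main one is the \emph{subspace sketch problem} for a norm $X$ on $\R^n$. Here the decoder must output, with probability at least $2/3$, a function $F$ such that
\begin{equation}\label{eq:problem}
\|Ax\|_X\le F(x)\le\alpha\|Ax\|_X\qquad\text{for all }x\in\R^d.
\end{equation}
We call $F$ an \emph{$\alpha$-approximation for $A$}. An oblivious subspace embedding is the special case in which $F(x)$ is a norm of $SAx$.

For the Euclidean norm and $\alpha=1+\eps$, the answer is known. When $n\ge d/\eps^2$, an oblivious subspace embedding needs $\Theta(d/\eps^2)$ rows, the lower bound being due to Nelson and Nguyen \cite{NN14}. Li and Woodruff \cite{LW16} proved that a general linear sketch needs $\Omega(d^2/\eps^2)$ measurements, even to estimate only the operator norm. The two models therefore have the same cost, but this was learned by computing the cost in each.

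For other norms, the theory has been developed mostly for left sketches. For $\ell_p$, there are constructions from stable and exponential random variables \cite{Ind06,WZ13}, tradeoffs between dimension and distortion \cite{WW19}, and an $\widetilde\Omega(d/\eps^2)$ bound on the number of rows \cite{LWW21}. There are also lower bounds for arbitrary data structures \cite{LWW21,Li26}. These cannot grow polynomially with $n$, because an encoder that sees $A$ can sample its rows. Lower bounds for general linear sketches of matrices have typically needed a separate analysis for each problem, as in \cite{LW16} and the recent work of Yang on Schatten norms \cite{Yang26}.

The same question arises for streaming algorithms. A series of reductions shows that turnstile algorithms can be assumed to be linear sketches, and relates integer sketches to real ones \cite{LNW14,HLY19,GLWYZ25,JLY26}. Applied to a matrix, these reductions end with a general linear sketch. They do not explain why the algorithm should be a matrix product.

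\subsection{Our Contributions}

For problem \eqref{eq:problem}, let $r_X(d,\alpha)$ be the least number of rows of a left sketch, $k_X(d,\alpha)$ the least dimension of a general linear sketch, and $s_X(d,\alpha)$ the least number of bits of a turnstile algorithm. We show that for every norm $X$, every $\alpha\ge1$ and $3\le d\le n$,
\[
k_X(d,\alpha)\ \le\ d\cdot r_X(d,\alpha)\ \le\ C\,k_X(2d,\alpha),
\]
where $C$ is an absolute constant (Corollary~\ref{cor:main}). Thus every lower bound for left sketches with arbitrary decoders gives a lower bound for general linear sketches that is larger by a factor of order $d$. The norm need not have any symmetry. In fact, the reduction works for an arbitrary loss function in place of the norm. After padding with rows, it also works for regression and for continuous functions of the column space, such as leverage scores (Corollary~\ref{cor:problems}).

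Next, suppose that $X$ is within a factor $n$ of the Euclidean norm, and put $\alpha'=(1+1/n)\alpha$. For large $n$, and streams of polynomial length with free random bits, we prove
\[
s_X(2d,\alpha)=\Omega\big(d\,r_X(d,\alpha')\log n\big),\qquad
s_X(d,\alpha')=O\big(d\,r_X(d,\alpha)\log n\big)
\]
(Theorem~\ref{thm:stream}). Up to these changes in $d$ and $\alpha$, the single quantity $r_X$ determines the cost in all three models, including the word size.

Finally, we prove a lower bound on $r_X$ for every norm, in terms of the expected norm of a Gaussian vector (Theorem~\ref{thm:lower}). It implies that for $6\le d\le n$, the bound $k_X(d,1+\eps)=\Omega(\min\{nd,d^2/\eps^2\})$ holds for \emph{every} norm on $\R^n$. This extends the subspace bound of \cite{LW16}, though not their statement about the operator norm. For $\ell_p$ we obtain the number of measurements and the number of bits up to constants when $1\le p\le2$, and up to logarithmic factors when $2<p<\infty$ (Corollary~\ref{cor:lp}). All our results concern size; we make no claim about decoding time.

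The main ingredient is a structural fact about an arbitrary linear map $L$ with $k$ outputs (Theorem~\ref{thm:structure}). Add large Gaussian noise to the input, with all rows of the noise lying in one random subspace of dimension $2j$. Then $L$ reveals essentially nothing about the input beyond a left sketch with $2k/j$ rows. This noise is harmless for a subspace problem, since we can restrict the queries $x$ to its kernel. Noise of polynomial size suffices, which is what permits the application to streams. The proof rests on one identity for complex Gaussian matrices (Lemma~\ref{lem:identity}).

Several of the ideas have precedents. Hiding one part of an input under a much larger part is familiar from streaming lower bounds such as \cite{CW09}. Differentiating a family of matrices at a generic point, in order to find a common subspace, goes back to Flanders \cite{Fla62}. Gaussian integration by parts for resolvents is a standard tool; see \cite{HT05}. The passage from streams to general linear sketches (Lemma~\ref{lem:linearize}) is a variant of the reductions in \cite{HLY19,JLY26}, and we include a proof only to have the form we need. The hard instance in Section~\ref{sec:lower} is Gaussian noise plus a spike, as in \cite{ANPW13,LW16}.

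\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation.}
We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, $A^+$ for the pseudoinverse, and $\col A$ for the column space. The law of an $n\times d$ matrix with independent $N(0,1)$ entries is $\G(n,d)$. The symbol $\log$ means $\log_2$, and $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

For a positive semidefinite Hermitian matrix $M$, let $\tail_r(M)$ be the sum of all but its $r$ largest eigenvalues. By Ky Fan's principle, this is the minimum of $\tr(M(I-P))$ over orthogonal projections $P$ of rank at most $r$. Hence $\tail_r$ is monotone in the semidefinite order. If $M$ is real, a real $P$ attains the minimum.

\subsection*{Sketches and streams.}
The linear map of a sketch is determined by a random seed independent of the input. The decoder is any measurable function of the seed and the measurements. Its own coins are counted as part of the seed.

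A turnstile algorithm reads, in one pass, at most $n^{50}$ updates to a matrix that is initially zero. Each update adds an integer of absolute value at most $n^{50}$ to one entry. Any larger constant exponent would do. An $s$-bit algorithm has $2^s$ states. Its transitions and output may depend on the position in the stream and on a free random seed. It must succeed with probability $2/3$ on each stream.

In all three models, the cost of \eqref{eq:problem} is nondecreasing in $d$, by padding with zero columns. The pointwise median of $O(1)$ independent copies reduces the failure probability to any constant.

\begin{lemma}\label{lem:trivial}
For every norm $X$ on $\R^n$, $\alpha\ge1$ and $3\le d\le n$, we have $r_X(d,\alpha)\ge d-1$ and $s_X(2d,\alpha)\ge d^2\log n-1$.
\end{lemma}
\begin{proof}
The zero set of an $\alpha$-approximation is $\ker A$. Take $A=G(I-vv^T)$, with $G\sim\G(n,d)$ and $v$ a uniform unit vector, so that $\ker A=\R v$. If $S$ has at most $d-2$ rows, then $\dim\ker(SA)\ge2$. By rotational invariance, $v$ is uniform on the unit sphere of $\ker(SA)$, given the seed and $SA$. So $\R v$ cannot be recovered.

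For the second bound, take $A=[\,I_d\ \ B\,]$, padded with zero rows, where $B\in\{1,\dots,n\}^{d\times d}$. Its kernel determines $B$. Some seed succeeds on two thirds of these matrices, so $2^s\ge\frac23n^{d^2}$.
\end{proof}

\subsection*{Distance between probability measures.}
Let $d_{TV}(\mu,\nu)=\sup_\Omega|\mu(\Omega)-\nu(\Omega)|$. For random variables, $d_{TV}$ refers to their laws. Applying the same map to both variables cannot increase it. Pinsker's inequality gives
\begin{equation}\label{eq:shift}
d_{TV}\big(N(0,t^2I),N(z,t^2I)\big)\le |z|/t.
\end{equation}

\subsection*{John's position.}
We say that a norm $X$ on $\R^n$ is in \emph{John's position} if $\|x\|_X\le|x|$ for all $x$, and there is a random vector $u$ with $\|u\|_X=|u|=1$ and $\E uu^T=I/n$.

\begin{proposition}[John; see {\cite[Lecture 3]{Ball97}}]\label{prop:john}
Every norm on $\R^n$ is in John's position after an invertible linear change of coordinates.
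\end{proposition}

Such a change does not affect $r_X$ or $k_X$.

\section{Simulating a General Linear Sketch}\label{sec:sim}

Any linear map $L:\R^{n\times D}\to\R^k$ can be written as
\[
L(B)=\sum_{a=1}^D L_aBe_a,\qquad L_a\in\R^{k\times n}.
\]
We begin with a lemma about random combinations of the blocks $L_a$.

\begin{lemma}\label{lem:identity}
Let $\Phi\in\mathbb{C}^{D\times j}$ have independent standard complex Gaussian entries, so that $\E|\Phi_{ai}|^2=1$. For $\lambda>0$, put
\[
T_i=\sum_{a=1}^D\Phi_{ai}L_a,\qquad
H_\lambda=\Big(\lambda I+\sum_{i=1}^jT_iT_i^*\Big)^{-1},\qquad
M_\lambda=\sum_{a=1}^DL_a^TH_\lambda L_a.
\]
Then, with $r=\lfloor2k/j\rfloor$,
\[
\E\sup_{\lambda>0}\tail_r(M_\lambda)\le\frac{2k}{j}.
\]
\end{lemma}
\begin{proof}
Fix $\lambda$ and omit it from the notation. Let $R=\sum_iT_i^*HT_i$. Since $T_iT_i^*\preceq H^{-1}$, we have $T_i^*HT_i\preceq I$. Therefore
\[
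0\preceq R\preceq jI,\qquad \tr R=\tr\Big(H\sum_iT_iT_i^*\Big)\le k.
\]
A standard complex Gaussian $z$ satisfies $\E[\bar zf]=\E[\partial f/\partial z]$ for smooth $f$ that grows polynomially together with its derivatives. This applies below because $\|H\|_{op}\le1/\lambda$. The derivatives with respect to $\Phi_{ai}$ are
\[
\partial T_i=L_a,\qquad \partial T_i^*=0,\qquad \partial H=-HL_aT_i^*H.
\]
It follows that
\begin{align*}
\E\tr R&=\sum_{a,i}\E\big[\overline{\Phi_{ai}}\,\tr(L_a^THT_i)\big]\\
&=\sum_{a,i}\E\big[\tr(L_a^THL_a)-\tr(L_a^THL_a\,T_i^*HT_i)\big]\\
&=\E\tr\big(M(jI-R)\big).
\end{align*}
Let $Q$ project onto the eigenvectors of $R$ with eigenvalue greater than $j/2$. Its rank is at most $r$, and $jI-R\succeq\frac j2(I-Q)$. Hence
\[
\E\tail_r(M)\le\E\tr\big(M(I-Q)\big)\le\frac2j\E\tr\big(M(jI-R)\big)\le\frac{2k}j.
\]
The matrix $M_\lambda$ increases as $\lambda$ decreases, so monotone convergence completes the proof.
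\end{proof}

Our main structural theorem concerns real matrices. Complex numbers appear only in its proof.

\begin{theorem}\label{thm:structure}
Let $L:\R^{n\times D}\to\R^k$ be linear, and let $j$ be an integer with $1\le j\le D/2$. Let $U$ be a uniformly random $2j\times D$ matrix with orthonormal rows. There are an orthogonal projection $P$ on $\R^n$ of rank at most $2k/j$ and a number $\zeta\ge0$, both determined by $(L,U)$, such that $\E_U\zeta\le\sqrt{2kD}$ and the following hold for almost every $U$.
\begin{enumerate}
\item[(i)] For every $B\in\R^{n\times D}$ there is $C\in\R^{n\times2j}$ with
\[
L(B)=L(PB+CU),\qquad \|C\|_F\le\zeta\|B\|_F.
\]
\item[(ii)] For every $B\in\R^{n\times D}$ and $t>0$, with $U$ fixed and $G\sim\G(n,2j)$,
\[
d_{TV}\big(L(B+tGU),\,L(PB+tGU)\big)\le\zeta\|B\|_F/t.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=\lfloor2k/j\rfloor$. If $r\ge n$, take $P=I$ and $\zeta=0$. Assume now that $r<n$.

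The map $C\mapsto L(CU)$ has matrix $K=[K_1\ \cdots\ K_{2j}]$, where $K_i=\sum_aU_{ia}L_a$. Define
\[
M'_\lambda=\sum_aL_a^T(\lambda I+KK^T)^{-1}L_a,\qquad
\zeta^2=\sup_{\lambda>0}\tail_r(M'_\lambda).
\]
We first bound $\E\zeta$. Take $\Phi$ as in Lemma~\ref{lem:identity}. The real and imaginary parts of its columns span a uniformly random subspace of dimension $2j$. We may therefore couple $\Phi$ and $U$ so that this subspace is the row space of $U$. With $f=\|\Phi\|_F$, we then have $\Phi\Phi^*\preceq f^2U^TU$.

The linear map $\Gamma(Y)=\sum_{a,b}Y_{ab}L_aL_b^T$ preserves the semidefinite order, because $\Gamma(\phi\phi^*)=(\sum_a\phi_aL_a)(\sum_a\phi_aL_a)^*$. Thus
\[
\sum_iT_iT_i^*=\Gamma(\Phi\Phi^*)\preceq f^2\,\Gamma(U^TU)=f^2KK^T.
\]
Adding $\lambda f^2I$ and inverting gives $M'_\lambda\preceq f^2M_{\lambda f^2}$. By the Cauchy--Schwarz inequality and the lemma,
\[
\E\zeta\le(\E f^2)^{1/2}\Big(\E\sup_\lambda\tail_r(M_\lambda)\Big)^{1/2}
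\le\sqrt{Dj}\sqrt{2k/j}=\sqrt{2kD}.
\]

Fix $U$ with $\zeta<\infty$. Let $P_\lambda$ be a real projection of rank $r$ attaining $\tail_r(M'_\lambda)$, and let $P$ be a limit point of $P_\lambda$ as $\lambda\to0$. For $\lambda'\le\lambda$,
\[
\tr\big(M'_\lambda(I-P_{\lambda'})\big)\le\tr\big(M'_{\lambda'}(I-P_{\lambda'})\big)\le\zeta^2.
\]
Hence $\tr(M'_\lambda(I-P))\le\zeta^2$ for all $\lambda>0$. This condition is semialgebraic, so $P$ can be chosen measurably in $(L,U)$.

Given $B$, put $y=L((I-P)B)$. For every $\lambda>0$,
\begin{align*}
\big|(\lambda I+KK^T)^{-1/2}y\big|
&\le\sum_a\big\|(\lambda I+KK^T)^{-1/2}L_a(I-P)\big\|_F\,|Be_a|\\
&\le\tr\big(M'_\lambda(I-P)\big)^{1/2}\|B\|_F\le\zeta\|B\|_F.
\end{align*}
Letting $\lambda\to0$ shows that $y$ lies in the range of $K$ and that $|K^+y|\le\zeta\|B\|_F$. Taking $C=K^+y$, arranged as a matrix, proves (i).

By (i), $L(B+tGU)=L(PB+(C+tG)U)$. Now (ii) follows from \eqref{eq:shift}.
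\end{proof}

To use the theorem, we pad the input so that the noise does not change the answer. Let $D=d+2j$. For $A\in\R^{n\times d}$, consider the $(n+2j)\times D$ matrix
\begin{equation}\label{eq:Z}
Z=\begin{pmatrix}A&0\\0&0\end{pmatrix}+h\begin{pmatrix}E\\I_{2j}\end{pmatrix}U,
\qquad h>0,\quad E\in\R^{n\times2j}.
\end{equation}
For $y\in\R^D$, let $x$ consist of its first $d$ coordinates and let $z=hUy$. The last $2j$ columns of $U$ are almost surely independent, so $y\mapsto(x,z)$ is a bijection. In these coordinates,
\begin{equation}\label{eq:J}
Zy=J\begin{pmatrix}Ax\\z\end{pmatrix},\qquad
J=\begin{pmatrix}I&E\\0&I\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:sim}
Let $L:\R^{(n+2j)\times(d+2j)}\to\R^k$ be a random linear map, and let $\gamma>0$. There is a left sketch $S$ with at most $2k/j+1$ rows, whose seed contains $L$ and an independent uniform $U$, with the following property. For every $A\in\R^{n\times d}$, its decoder produces from $SA$ a vector $\omega$ such that
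\[
d_{TV}\big((L,U,\omega),\,(L,U,L(Z))\big)\le\gamma.
\]
Here $Z$ is a random matrix of the form \eqref{eq:Z}, the pair $(Z,U)$ is independent of $L$, and $\Pr[\|E\|_{op}>\gamma]\le\gamma$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:structure} to the restriction of $L$ to matrices whose last $2j$ rows vanish. The rows of $S$ are a basis of the range of $P$, together with an independent Gaussian row $g^T$. So the decoder knows $PA$ and $g^TA$.

Let $t_0,h_0$ be large numbers independent of $A$. Put $t=t_0|g^TA|$ if this is nonzero, and $t=1$ otherwise. Draw $G\sim\G(n,2j)$ and set $h=h_0t$ and $E=G/h_0$. For large $h_0$ the condition on $E$ holds. The first $n$ rows of $Z$ are $[\,A\ \ 0\,]+tGU$, and the remaining rows $hU$ do not depend on $G$. The decoder forms the same matrix with $PA$ in place of $A$, and applies $L$ to obtain $\omega$.

If $A=0$, the simulation is exact. Otherwise, considering the longest column of $A$ gives $|g^TA|\ge|\xi|\,\|A\|_F/\sqrt d$, for some $\xi\sim N(0,1)$ independent of $\zeta$. Condition on $(L,U,g)$ and apply Theorem~\ref{thm:structure}(ii). The distance in question is at most
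\[
\E\min\Big\{1,\frac{\zeta\sqrt d}{t_0|\xi|}\Big\}.
\]
This does not depend on $A$ and tends to zero as $t_0\to\infty$.
\end{proof}

We now give three applications. In \emph{regression}, the first column serves as the response: the task is to find $x$ with $x_1=1$ and $\|Ax\|\le\alpha\min_{x'_1=1}\|Ax'\|$.

\begin{corollary}\label{cor:problems}
Let $\gamma>0$. In each case below, a general linear sketch of dimension $k$ with failure probability $\delta$ for the first problem gives a left sketch with at most $2k/j+1$ rows and failure probability $\delta+\gamma$ for the second.
\begin{enumerate}
\item[(a)] \emph{Arbitrary losses.} Let $\ell:\R^n\to[0,\infty)$ be measurable. The first problem is \eqref{eq:problem}, with $\ell$ in place of the norm, for $d+2j$ columns. The second is the same problem, with the same $\alpha$, for $d$ columns.
\item[(b)] \emph{Regression.} Let $Y$ be a norm on $\R^{n+2j}$, and define $\|a\|_X=\min_z\|(a,z)\|_Y$ on $\R^n$. The first problem is $\alpha$-approximate regression in $Y$ with $d+2j$ columns. The second is $(1+\gamma)\alpha$-approximate regression in $X$ with $d$ columns. If $Y=\ell_p^{n+2j}$, then $X=\ell_p^n$.
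\item[(c)] \emph{Functions of the column space.} Let $\psi$ be a continuous map from the subspaces of $\R^{n+2j}$ to a metric space. The first problem is to estimate $\psi(\col Z)$ within distance $\eps$, for $Z$ with $d+2j$ columns. The second is to estimate $\psi(\col A\oplus\R^{2j})$ within distance $\eps+\gamma$, for $A\in\R^{n\times d}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sim} with a sufficiently small parameter, regarding the whole seed of the given sketch as part of $L$. Run the given decoder on $\omega$. Since $Z$ is independent of $L$, this decoder would succeed on $L(Z)$ with probability at least $1-\delta$. It therefore suffices to turn a correct answer for $Z$ into a correct answer for $A$, using only $U$, whenever $\|E\|_{op}$ is small.

(a) Let $L$ ignore the last $2j$ rows. Given $x$, let $y$ be its unique extension with $Uy=0$. The first $n$ coordinates of $Zy$ are $Ax$, so we answer $F(y)$.

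(b) When $E$ is small enough, $J$ and $J^{-1}$ have norm at most $\sqrt{1+\gamma}$ as operators on $Y$. The minimum of $\|(Ax,z)\|_Y$ over all $z$ and all $x$ with $x_1=1$ is the optimum $\mathrm{OPT}$ for $A$. By \eqref{eq:J}, the optimum for $Z$ is at most $\sqrt{1+\gamma}\,\mathrm{OPT}$. If $y$ is an $\alpha$-approximate solution for $Z$, then its first $d$ coordinates satisfy
\[
\|Ax\|_X\le\|(Ax,z)\|_Y\le\sqrt{1+\gamma}\,\|Zy\|_Y\le(1+\gamma)\alpha\,\mathrm{OPT}.
\]

(c) By \eqref{eq:J}, $\col Z=J(\col A\oplus\R^{2j})$. The subspaces of $\R^{n+2j}$ form a compact space, so $\psi(JV)\to\psi(V)$ uniformly in $V$ as $J\to I$. We return the same estimate.
\end{proof}

\begin{corollary}[Subspace sketches]\label{cor:main}
There is an absolute constant $C$ such that, for every norm $X$ on $\R^n$, every $\alpha\ge1$ and $3\le d\le n$,
\[
k_X(d,\alpha)\le d\,r_X(d,\alpha)\le C\,k_X(2d,\alpha).
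\]
\end{corollary}
\begin{proof}
The first inequality is immediate. For the second, reduce the failure probability to $1/10$ and apply Corollary~\ref{cor:problems}(a) with $j=\lfloor d/2\rfloor$. This gives $r_X(d,\alpha)-1=O(k_X(2d,\alpha)/d)$. Lemma~\ref{lem:trivial} gives $r_X(d,\alpha)\ge2$, so the additive $1$ can be absorbed.
\end{proof}

\section{Turnstile Streams}\label{sec:stream}

Throughout this section, $n$ is larger than an absolute constant, $3\le d\le n$, $\alpha'=(1+1/n)\alpha$, and
\begin{equation}\label{eq:normal}
n^{-1}|x|\le\|x\|_X\le n|x|\qquad\text{for all }x\in\R^n.
\end{equation}
We need two lemmas. The first lets us tolerate small additive errors, however badly conditioned $A$ is.

\begin{lemma}\label{lem:precond}
There is a random $d\times n$ matrix $S_0$, with entries in $n^{-5}\mathbb Z\cap[-n,n]$, such that the following holds for each $A\in\R^{n\times d}$ with probability $1-o(1)$. From $S_0A$ one can compute $W\in\R^{d\times d}$ with $\|AW\|_F\le n^5$. Moreover, if $F$ is an $\alpha$-approximation for $AW+E$ and $\|E\|_{op}\le n^{-8}$, then $x\mapsto F(W^+x)/(1-n^{-2})$ is an $\alpha'$-approximation for $A$.
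\end{lemma}
\begin{proof}
Start with a Gaussian $d\times n$ matrix. Its restriction to $\col A$ is a Gaussian $d\times\rho$ matrix, with $\rho\le d$. The least singular value of this restriction is at least $\rho^{-1/2}$ times the least distance from a column to the span of the others. Each such distance stochastically dominates $|N(0,1)|$. So with probability $1-o(1)$, all singular values of the restriction lie in $[n^{-3},n^2]$, and all entries of the full matrix lie in $[-n,n]$. Round each entry to the nearest allowed value to obtain $S_0$. On this event, rounding changes the matrix by at most $n^{-4}$ in operator norm, and hence
\[
n^{-4}|Ax|\le|S_0Ax|\le n^4|Ax|\qquad\text{for all }x.
\]
Let $W$ be the pseudoinverse of $(A^TS_0^TS_0A)^{1/2}$. Then $\|AW\|_{op}\le n^4$. For $x'=W^+x$ we have $AWx'=Ax$ and $|x'|=|S_0Ax|\le n^5\|Ax\|_X$. Thus $\|Ex'\|_X\le n^{-7}|x'|\le n^{-2}\|Ax\|_X$, and the claim follows.
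\end{proof}

The second lemma turns a streaming algorithm into a general linear sketch over the reals. It uses the Fourier method of \cite{HLY19}; see \cite{JLY26} for a reduction on integer streams of polynomial length.

\begin{lemma}\label{lem:linearize}
Suppose an $s$-bit turnstile algorithm solves a problem on $\mathbb Z^N$, where $N\le2n^2$, with failure probability $\delta$. Then there is a linear sketch on $\R^N$, of dimension at most $\min\{N,10s/\log n\}$, with the following guarantee. For every $y$ with $|y|\le n^{30}$, with probability at least $1-\delta-1/20-o(1)$, its output is a correct answer for some integer vector within distance $n^{12}$ of $y$.
\end{lemma}
\begin{proof}
Put $b=n^{10}$, $\sigma=n^{31}$ and $\mu=N(0,\sigma^2I_N)$. Draw independent vectors $\xi_0\sim N(0,I_N)$ and $\xi_1,\dots,\xi_b\sim\mu$, and let $\Xi=\sum_{i=0}^b\xi_i$. Feed the algorithm the vectors
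\[
\xi_1,\ \dots,\ \xi_b,\ y-\Xi,
\]
each rounded to integers and presented as a block of $N$ updates. The algorithm ignores any update that is too large. With probability $1-o(1)$ there is no such update, and the final vector is within $|\xi_0|+(b+1)\sqrt N/2\le n^{12}$ of $y$. We show how to reproduce the output from a projection of $y$.

Let $\tau$ consist of the seed and the states after each of the first $b$ blocks. Its law does not depend on $y$. Given $\tau$, the vectors $\xi_i$ remain independent. For $i\ge1$, the law $\mu_i$ of $\xi_i$ is $\mu$ conditioned on the set $\Omega_i$ of vectors that cause the $i$-th recorded transition. The quantity $\E\ln(1/\mu(\Omega_i))$ is a conditional entropy of the $i$-th state, so
\begin{equation}\label{eq:entropy}
\E\ln\frac1{\mu(\Omega_i)}\le s\ln2.
\end{equation}

Write $\widehat\mu_i(\theta)=\int e^{\mathrm i\langle\theta,x\rangle}\,d\mu_i(x)$. Call $\theta\in\R^N$ \emph{heavy} if $\prod_{i=1}^b|\widehat\mu_i(\theta)|\ge e^{-\sqrt b}$. Choose heavy vectors $\theta_1,\dots,\theta_k$, each at distance more than $1/\sigma$ from the span of the earlier ones, until this is no longer possible. Let $\Theta$ be their span. Every heavy vector is within $1/\sigma$ of $\Theta$.

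\emph{The dimension of $\Theta$.} Put $\beta=b^{-1/2}$ and
\[
f_i(x)=\sum_{l=1}^k\Big(1-\cos\big(\langle\theta_l,x\rangle-\arg\widehat\mu_i(\theta_l)\big)\Big).
\]
Since $1-u\le-\ln u$, heaviness gives
\[
\frac1b\sum_i\int f_i\,d\mu_i=\frac1b\sum_{i,l}\big(1-|\widehat\mu_i(\theta_l)|\big)\le k\beta.
\]
Under $\mu$, the variable $\langle\theta_l,x\rangle$ is Gaussian with variance at least $1$, conditionally on the earlier inner products. Its conditional density modulo $2\pi$ is therefore at most $1/\sqrt{2\pi}+1/(2\pi)<1$. Also $\int_{-\pi}^\pi e^{-(1-\cos u)/\beta}du\le4\sqrt\beta$, because $1-\cos u\ge2u^2/\pi^2$ on this interval. Together with Jensen's inequality, this gives
\[
(4\sqrt\beta)^k\ge\int e^{-f_i/\beta}d\mu\ge\mu(\Omega_i)\exp\Big(-\frac1\beta\int f_i\,d\mu_i\Big).
\]
Take logarithms and average over $i$ to get
\[
\frac1b\sum_i\ln\frac1{\mu(\Omega_i)}\ge k\Big(\ln\frac1{4\sqrt\beta}-1\Big)\ge2k\ln n.
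\]
By \eqref{eq:entropy} and Markov's inequality, $k\le10s/\log n$ with probability at least $19/20$.

\emph{Shifts orthogonal to $\Theta$.} Let $q$ be the density of $\Xi$ given $\tau$, and let $z\perp\Theta$ with $|z|\le n^{30}$. Then $|\langle\theta,z\rangle|\le1/n$ for every heavy $\theta$. Fix an even Schwartz function $\kappa$ on $\R$ with $0\le\widehat\kappa\le1$ and $\widehat\kappa=1$ on $[-1,1]$. Define
\[
q_1(x)=\int q(x-nuz)\kappa(u)\,du,\qquad\text{so that}\qquad
\widehat q_1(\theta)=\widehat q(\theta)\,\widehat\kappa(n\langle\theta,z\rangle).
\]
The two transforms agree at heavy $\theta$. Elsewhere they differ by at most $e^{-\sqrt b}e^{-|\theta|^2/2}$, where the second factor comes from $\xi_0$. Fourier inversion gives $\|q-q_1\|_\infty\le e^{-\sqrt b}$. In addition,
\[
\|q_1(\cdot+z)-q_1\|_1\le\|\kappa(\cdot+1/n)-\kappa\|_1\le\|\kappa'\|_1/n.
\]
Split the integral of $(q-q(\cdot+z))_+$ over the cube $\mathcal Q=[-\sigma b,\sigma b]^N$ and its complement. Given $\tau$, we obtain
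\[
d_{TV}(\Xi,\Xi-z)\le\Pr[\Xi\notin\mathcal Q\mid\tau]+2(2\sigma b)^Ne^{-\sqrt b}+\|\kappa'\|_1/n.
\]
The first term has expectation at most $2N/b$, by Chebyshev's inequality. The second is $\exp(O(n^2\log n)-n^5)$. So the right side has expectation $o(1)$.

The sketch has $\tau$ in its seed and stores the projection $y'$ of $y$ onto $\Theta$. It gives up if $k>10s/\log n$. The decoder samples $\Xi$ given $\tau$ and finishes the run with the block $y'-\Xi$. The last bound, with $z=y-y'$, proves the guarantee.
\end{proof}

\begin{theorem}\label{thm:stream}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, every norm satisfying \eqref{eq:normal}, every $\alpha\ge1$ and $3\le d\le n$,
\[
s_X(2d,\alpha)\ge c\,d\,r_X(d,\alpha')\log n,\qquad
s_X(d,\alpha')\le C\,d\,r_X(d,\alpha)\log n.
\]
\end{theorem}
\begin{proof}
For the first inequality, take an algorithm for $2d$ columns with $s=O(s_X(2d,\alpha))$ bits and failure probability $1/20$. Let $L$ be the sketch from Lemma~\ref{lem:linearize}, of dimension $k\le\min\{2n^2,10s/\log n\}$. Apply Theorem~\ref{thm:structure} with $D=2d$ and $j=\lfloor d/2\rfloor$. Choose $V\in\R^{d\times2d}$, as a function of $U$, with $VV^T=I$ and $UV^T=0$. The left sketch records $PA$ and $S_0A$, with $S_0$ independent of everything else. By Lemma~\ref{lem:trivial}, its number of rows is at most $2k/j+d=O(s/(d\log n))$.

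Condition on an $S_0$ for which Lemma~\ref{lem:precond} succeeds, and put
\[
B=n^{20}AWV,\qquad Z=B+n^{27}GU,\qquad G\sim\G(n,2j).
\]
The matrix $Z$ is independent of $L$, and $\|Z\|_F\le n^{30}$ with probability $1-o(1)$. So from $L(Z)$ we would obtain, with probability $9/10-o(1)$, an $\alpha$-approximation $F$ for some $Z+E$ with $\|E\|_F\le n^{12}$. In that case $x\mapsto n^{-20}F(V^Tx)$ is an $\alpha$-approximation for
\[
n^{-20}(Z+E)V^T=AW+n^{-20}EV^T,
\]
and Lemma~\ref{lem:precond} converts it into an $\alpha'$-approximation for $A$.

The decoder knows $PB=n^{20}(PA)WV$, and it uses $L(PB+n^{27}GU)$ in place of $L(Z)$. By Theorem~\ref{thm:structure}(ii), this changes the success probability by at most $\sqrt{4kd}\cdot n^{25}/n^{27}=o(1)$.

For the second inequality, take a left sketch $S$ with $r=O(r_X(d,\alpha))$ rows and failure probability $1/10$. We may assume that its rows are orthonormal. Round its entries to multiples of $n^{-20}$ to obtain $\widetilde S$. The algorithm maintains $\widetilde SA$ and $S_0A$ exactly. This takes $O((r+d)d\log n)$ bits, which is within the claimed bound by Lemma~\ref{lem:trivial}.

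At the end of the stream, it computes $W$ and adds independent $N(0,n^{-20})$ noise to each entry of $\widetilde SAW$. By \eqref{eq:shift}, the result is within total variation distance
\[
n^{10}\|(\widetilde S-S)AW\|_F\le n^{-4}
\]
of $S(AW+n^{-10}G')$, where $G'\sim\G(n,d)$. With probability $1-o(1)$ we have $\|n^{-10}G'\|_{op}\le n^{-8}$. The algorithm runs the decoder of $S$ and applies Lemma~\ref{lem:precond}.
\end{proof}

\section{Sketching Lower Bound for Every Norm}\label{sec:lower}

By the preceding sections, it is enough to prove lower bounds for left sketches. For these we can write down two inputs that have the same sketch and incompatible answers.

\begin{theorem}\label{thm:lower}
Let $X$ be a norm on $\R^n$ in John's position, and let $w=\E\|g\|_X$ for $g\sim N(0,I_n)$. For $3\le d\le n$ and every $\eta>0$,
\[
r_X(d,1+\eta)\ge c\min\Big\{n,\ \frac{nd}{\eta^2w^2}\Big\},
\]
where $c>0$ is an absolute constant.
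\end{theorem}
\begin{proof}
Choose an absolute constant $c_1>0$ with $\Pr[\chi^2_{d-2}\ge c_1^2d]\ge9/10$ for all $d\ge3$. Put $\beta=241\eta w/(c_1\sqrt d)$ and $\rho=\min\{1/6,1/\beta\}$. Suppose that a left sketch $S$ with at most $n\rho^2/10$ rows solves the problem. We derive a contradiction.

Let $u$ be the random vector from the definition of John's position. Draw $G\sim\G(n,d-1)$ and $v\sim N(0,I_{d-1})$ independently, and set
\[
A=[\,u\ \ \ G+\beta uv^T\,].
\]
Condition on the seed and on $u$. Let $u_0$ be the projection of $u$ onto the row space of $S$, and let $e=u_0/|u_0|$. If $u_0=0$, let $e$ be any unit vector. The variables $v$, $\xi=G^Te$ and $(I-ee^T)G$ are independent. Define $\varphi\in[0,\pi/2)$ by $\tan\varphi=\beta|u_0|$, and put $z=v\cos\varphi-\xi\sin\varphi$. The map
\[
(v,\xi)\mapsto(v-2z\cos\varphi,\ \xi+2z\sin\varphi)
\]
is an orthogonal reflection, so it preserves the law of $(v,\xi)$. Keeping $(I-ee^T)G$ fixed and using $e\sin\varphi=\beta u_0\cos\varphi$, we see that it sends $A$ to
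\[
A'=A-[\,0\ \ \ 2\beta\cos\varphi\,(u-u_0)z^T\,].
\]
Thus $A'$ has the same law as $A$, given the seed, and $SA'=SA$. With probability at least $1/3$, the decoder's output is correct for both matrices. In that case
\begin{equation}\label{eq:both}
\|A'x\|_X\le(1+\eta)\|Ax\|_X\qquad\text{for all }x.
\end{equation}

We now find an $x$ that violates \eqref{eq:both}. Let $v_\perp$ be the component of $v$ orthogonal to $\xi$, and set $x'=-v_\perp/|v_\perp|$. Since $x'\perp\xi$, we have $Gx'=(I-ee^T)Gx'$. This vector has the law of $(I-ee^T)g$, because $x'$ depends only on $(v,\xi)$. Its norm $a=\|Gx'\|_X$ is almost surely positive, and $\E a\le w$ by Jensen's inequality. Take $x=(3a-\beta\langle v,x'\rangle,\ x')$. Then
\[
Ax=Gx'+3au,\qquad A'x=Ax+\Delta(u-u_0),\qquad \Delta=2\beta|v_\perp|\cos^2\varphi.
\]
The function $f(t)=\|Gx'+tu\|_X$ is convex, with $f(0)=a$ and $2a\le f(3a)\le4a$. Its slope beyond $3a$ is therefore at least $1/3$. It follows that
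\[
\|A'x\|_X\ge f(3a+\Delta)-\Delta|u_0|\ge\|Ax\|_X+\Delta\big(\tfrac13-|u_0|\big).
\]

Since $\E uu^T=I/n$, we have $\E|u_0|^2\le\rho^2/10$. So each of the events
\[
|u_0|\le\rho,\qquad a\le10w,\qquad |v_\perp|\ge c_1\sqrt d
\]
has probability at least $9/10$. When all three hold, $\cos^2\varphi\ge1/2$ and $\Delta\ge241\eta w$, and hence
\[
\|A'x\|_X-\|Ax\|_X\ge\Delta/6>40\eta w\ge\eta\|Ax\|_X.
\]
Thus \eqref{eq:both} fails with probability at least $7/10$, a contradiction.
\end{proof}

\begin{corollary}[All norms]\label{cor:all}
For every norm $X$ on $\R^n$, every $\eps>0$ and $6\le d\le n$,
\[
k_X(d,1+\eps)=\Omega\big(\min\{nd,\ d^2/\eps^2\}\big).
\]
\end{corollary}
\begin{proof}
Put $X$ in John's position, where $w\le\E|g|\le\sqrt n$. Apply Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} with $\lfloor d/2\rfloor$ in place of $d$.
\end{proof}

\begin{corollary}[$\ell_p$ norms]\label{cor:lp}
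Fix $1\le p<\infty$. Let $n$ be sufficiently large, $6\le d\le n$ and $0<\eps\le1$. Put
\[
m=\min\big\{nd,\ d^2\eps^{-2}n^{\max\{0,1-2/p\}}\big\}.
\]
Then $k_{\ell_p}(d,1+\eps)=\Omega_p(m)$ and $s_{\ell_p}(d,1+\eps)=\Omega_p(m\log n)$. Both bounds are tight up to a factor depending only on $p$ if $p\le2$, and up to a factor polylogarithmic in $n$ if $p>2$.
\end{corollary}
\begin{proof}
Storing $A$ takes $nd$ measurements or $O(nd\log n)$ bits. As $m=nd$ for $\eps\le n^{-1/2}$, monotonicity lets us assume $\eps\ge n^{-1/2}$. The factor $1+1/n$ in Theorem~\ref{thm:stream} then changes $\eps$ by only a constant factor. By that theorem and Corollary~\ref{cor:main}, it remains to bound the number of rows of a left sketch.

For $p\le2$, the lower bound follows from Theorem~\ref{thm:lower}, Proposition~\ref{prop:john} and $w\le\sqrt n$. For $p>2$, the norm $\ell_p$ is already in John's position, with $u$ a random coordinate vector, and $w\le(\E\|g\|_p^p)^{1/p}=O_p(n^{1/p})$.

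The upper bounds use known sketches. For $p\le2$, follow Indyk \cite{Ind06} and give $S$ independent symmetric $p$-stable entries. The rows of $SA$ are independent copies of a vector $y\in\R^d$, and $\langle y,x\rangle$ is distributed as $\|Ax\|_p$ times a fixed stable variable. The slabs $\{y:|\langle y,x\rangle|\le t\}$ form a class of VC dimension $O(d)$. For a class of VC dimension $v$, the expected largest difference between true and empirical probabilities in $r$ samples is $O(\sqrt{v/r})$ \cite[Section 8.3]{Ver18}. A symmetric stable density is positive and continuous. Hence, with $r=O_p(d/\eps^2)$ rows and probability at least $2/3$, the rescaled median of the numbers $|(SAx)_i|$ is $(1\pm\eps/3)\|Ax\|_p$ for all $x$.

For $p>2$, there is a linear sketch of dimension $\eps^{-2}n^{1-2/p}\,\mathrm{polylog}\,n$ that estimates the $\ell_p$ norm of one vector within $1\pm\eps/10$, with probability $2/3$ \cite{Gan15,GW18}. Take $W$ from Lemma~\ref{lem:precond}. Its proof shows that $n^{-5}|x|\le\|AWx\|_p\le n^5|x|$ on the range of $W$. Choose an $\eps n^{-11}$-net of the unit sphere of this range, of size $n^{O(d)}$. Stack $O(d\log n)$ independent copies of the vector sketch and take medians. This estimates $\|AWx\|_p$ at all net points simultaneously. Using the nearest net point and homogeneity gives estimates on the whole range of $W$, and $Ax=AW(W^+x)$.
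\end{proof}

\section{Conclusion}
For subspace sketches in any norm, matrix multiplication is as economical as any linear sketch, up to a constant factor in size and a factor of two in the number of columns. Under the assumptions of Section~\ref{sec:stream}, the same holds against turnstile algorithms. We do not know whether the factor of two can always be removed; it would suffice to show that $r_X(2d,\alpha)=O(r_X(d,\alpha))$ for every norm. We also do not know whether $r_X(d,\alpha)$ is always close to the cost of sketching a single vector with failure probability $2^{-d}$. Finally, our simulation needs the noise directions to be independent of the measurements, so it does not apply to adaptive sketches.

\end{document}
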